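# Bhattacharyya Bounds of Every Order for Low-Rank Matrix Reconstruction, With a Sharp SNR Threshold for Compressive Gaussian Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We strengthen the constrained Cramér–Rao bound (CRB) of Tang and Nehorai for reconstructing an $n\times p$ matrix of rank $r$ from $m$ linear measurements in Gaussian noise. For every sensing operator with a finite CRB, and for estimators whose bias vanishes to order $k$ at the true matrix, we add an explicit term to the CRB and identify the attainable bound. If the operator has a nontrivial null space, the least mean-square error (MSE) grows like $k!$ up to exponential factors, so locally unbiased estimators have infinite MSE at every matrix of rank $r$. Our main result evaluates the least MSE for Gaussian sensing operators in white noise. We assume that $m$ exceeds the number of degrees of freedom by at least a constant factor, that $m/(np)\to0$, and that a normalized inverse signal-to-noise ratio (SNR) $\tau$ is bounded. For each fixed $k$, the excess over the CRB is then asymptotically given by a partial sum of the Catalan series in $\tau$. When $k$ grows after the dimensions, the limit is finite exactly when $\tau\le1/4$. The same limit governs estimators whose bias, on a polynomially small neighborhood, is bounded by higher and higher inverse powers of the dimension.**

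***Index Terms*—Bhattacharyya bound, Catalan numbers, constrained Cramér–Rao bound, low-rank matrix reconstruction, matrix completion, mean-square error, threshold phenomenon.**

## I. Introduction

In matrix completion [2] and matrix sensing [3], an unknown matrix $X\in\mathbb R^{n\times p}$ of rank $r$ is inferred from

$$y=\mathcal A(X)+w,\qquad w\sim\mathcal N(0,\Sigma), \tag{1}$$

where $\mathcal A:\mathbb R^{n\times p}\to\mathbb R^m$ is linear and $\Sigma$ is known and positive definite. The matrix has $d=(n+p)r-r^2$ degrees of freedom, and the case of main interest is $d\le m<np$. Tang and Nehorai [1, Theorem 1] proved that if an estimator is unbiased at all matrices of rank at most $r$ near $X$, its MSE matrix satisfies

$$\Sigma_X\succeq P(G^TG)^{-1}P^T. \tag{2}$$

Here $P$ is an orthonormal basis of the tangent space at $X$, and $G$ is the whitened operator restricted to that space, assumed to have rank $d$. The bound does not depend on the singular values $\lambda_1\ge\dots\ge\lambda_r$ of $X$. As noted in [1], it cannot exhibit an SNR threshold.

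Inequality (2) uses only the first derivative of the bias. We determine what the higher derivatives contribute. Let $b_k$ be the least scalar MSE at $X$ among estimators whose bias vanishes to order $k$ at $X$. Then $b_1$ is the trace of the bound in (2), and every $b_k$ bounds the estimators considered in [1].

For any operator with $\operatorname{rank}G=d$, we add an explicit positive semidefinite term to (2) and give a formula for $b_k$. If $\mathcal A$ has a nontrivial null space, then $\log b_k=\log k!+O(k)$. Exact local unbiasedness is therefore impossible at finite MSE, and the informative quantities are the $b_k$ themselves.

Our main result evaluates them. Let $\mathcal A$ have independent $\mathcal N(0,1)$ entries and let $\Sigma=\sigma^2I$. Suppose that $\liminf m/d>1$, that $m/(np)\to0$, and that $\tau$ below is bounded. For every fixed $k$, we show that

$$b_k=(1+o_P(1))\frac{\sigma^2}{m-d}\Big[d+m\sum_{j=1}^{k-1}c_j\tau^j\Big],\qquad \tau=\frac{np\,\sigma^2}{(m-d)^2}\sum_{i=1}^r\lambda_i^{-2}, \tag{3}$$

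where $c_j=\frac1{j+1}\binom{2j}{j}$ are the Catalan numbers and $o_P(1)$ tends to zero in probability. The rank may grow, and the condition number of $X$ is unrestricted. The series converges exactly when $\tau\le1/4$, which yields a sharp threshold for nearly unbiased estimation.

The closest results for this model are of first order. Candès and Plan [4] analyzed the oracle estimator whose error is (2). Chen, Fan, Ma, and Yan [5] constructed debiased matrix completion estimators that asymptotically attain Cramér–Rao bounds at high SNR. Pakrooh *et al.* [6] found the distribution of the CRB after Gaussian compression, which corresponds to $k=1$ in (3).

Bounds based on higher derivatives are due to Bhattacharyya [7], and Krishnan [8] recently gave general curvature refinements. For sparse vectors, Ben-Haim and Eldar [9] identified an obstruction to unbiasedness in underdetermined models, and Jung *et al.* [10] treated minimum variance estimation as a minimum norm problem, as we do. Doss and Sethuraman [11] showed in a general setting that reducing the bias can force the variance to diverge. To our knowledge, neither (3) nor the factorial rates below were known.

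Two difficulties arise in proving (3): inverting the measurement map to all orders, and showing that the $m-d$ redundant measurements cannot appreciably improve on that inverse. For the first we combine formal inversion of power series (see [12]) with the Gaussian conditioning technique of Bolthausen [13] and Bayati and Montanari [14]. For the second we bound a family of multiplication operators.

Section II fixes the model and the tools. Section III gives bounds for arbitrary operators and for matrix completion. Section IV treats Gaussian operators, Section V evaluates the resulting formula, and Section VI concludes. Technical proofs are in the appendices.

## II. Model Assumptions, Higher-Order Unbiasedness, and the Hermite Expansion

Let $\mathcal X_r$ be the set of $n\times p$ matrices of rank at most $r$, where $1\le r<\min(n,p)$, and put $N=np$. We identify matrices with their vectorizations. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. The matrix of the whitened operator $\Sigma^{-1/2}\mathcal A$ is $A$.

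Throughout, $X=U_0\Lambda V_0^T$ has rank exactly $r$, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $\ell=\|\Lambda^{-1}\|$. Complete the singular vectors to orthogonal matrices $[U_0\ U_1]$ and $[V_0\ V_1]$. For a triple of blocks $\theta=(E,L,R)\in\mathbb R^d$, define the isometries

$$P\theta=U_0EV_0^T+U_1LV_0^T+U_0RV_1^T,\qquad QY=U_1YV_1^T. \tag{4}$$

Put $G=AP$ and $H=AQ$. As in [1], we always assume that $\operatorname{rank}G=d$.

If $Z\in\mathcal X_r$ and $\|Z-X\|<\lambda_r$, the leading block of $Z$ is invertible and its Schur complement vanishes. With $\theta=P^T(Z-X)$, this gives

$$Z-X=\Delta(\theta):=P\theta+QS(\theta),\qquad S(\theta)=L(\Lambda+E)^{-1}R. \tag{5}$$

Conversely, $X+\Delta(\theta)\in\mathcal X_r$ whenever $\|\theta\|<\lambda_r$.

An estimator $\hat X$ is *unbiased to order $k$* at $X$, for $k\ge1$, if it has finite MSE at $X$ and

$$\mathbb E_Z\hat X-Z=O(\|Z-X\|^{k+1})\quad\text{as }Z\to X\text{ in }\mathcal X_r.$$

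An estimator with finite MSE that is locally unbiased in the sense of [1] is unbiased to every order. As usual for local bounds, the optimal estimator may depend on the point $X$.

When $Z$ is the true matrix, $\bar y=\Sigma^{-1/2}(y-\mathcal A(X))$ has law $\mathcal N(z,I)$ with $z=A(Z-X)$. An estimator with finite MSE at $X$ has a Hermite expansion $\hat X-X=\sum_\beta a_\beta\,\mathrm{He}_\beta(\bar y)$. Pairing it with the likelihood ratio $\sum_\beta z^\beta\mathrm{He}_\beta(\bar y)/\beta!$ gives its *mean function*, and orthogonality gives its MSE matrix:

$$F(z):=\mathbb E_z(\hat X-X)=\sum_\beta a_\beta z^\beta,\qquad \Sigma_X=\sum_\beta\beta!\,a_\beta a_\beta^T. \tag{6}$$

Let $\mathcal H$ be the Hilbert space of power series in which the monomials are orthogonal and $\|z^\beta\|_{\mathcal H}^2=\beta!$ [15]. Then $\Sigma_X$ is the Gram matrix of the components $F^{(a)}$ of $F$, and the scalar MSE is $\|F\|_{\mathcal H}^2$. Every real series of finite norm is the mean function of an estimator.

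Write the degree-$j$ part of $F$ as $F_j(z)=T_jz^{\otimes j}$, with $T_j$ symmetric in its $j$ inputs. If $\zeta$ is a standard circular complex Gaussian vector, then

$$\|F_j\|_{\mathcal H}^2=j!\,\|T_j\|^2=\mathbb E\|F_j(\zeta)\|^2. \tag{7}$$

By the Cauchy–Schwarz inequality, $F$ is entire and

$$\|F(z)\|\le\|F\|_{\mathcal H}\,e^{\|z\|^2/2},\qquad z\in\mathbb C^m. \tag{8}$$

We also use the norm $[F_j]=\|T_j\|_{\rm op}$. If $F_j$ has $D$ components, then

$$\|F_j\|_{\mathcal H}^2\le j!\,D\,[F_j]^2. \tag{9}$$

Symmetrization is an orthogonal projection, so any nonsymmetric coefficient tensor gives upper bounds on both $\|T_j\|$ and $[F_j]$. Finally, by (5), unbiasedness to order $k$ is equivalent to

$$F(A\Delta(\theta))=\Delta(\theta)+O(\|\theta\|^{k+1}). \tag{10}$$

## III. Bounds of Every Order for Any Sensing Operator

We first add an explicit term to (2). We then identify the attainable bound and specialize to matrix completion.

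### A. An Explicit Improvement of the Constrained CRB

Let $u,v$ be the singular vectors of $X$ belonging to $\lambda_r$. The following lemma, proved in Appendix A, shows that a null vector of $A$ forces a nonzero term of each degree from $2$ to $k$ in the mean function.

*Lemma 1:* Let $F$ be the mean function of an estimator that is unbiased to order $k$. Suppose that $AW=0$, and that $\tilde v\in\mathbb R^p$ satisfies $A(a(v-\tilde v)^T)=0$ for every $a$ in the column space of $W$. For any matrix $M$, the function $\phi=\langle M,F\rangle$ satisfies, for $2\le j\le k$,

$$\lambda_r^{2j-2}\,\|G\|_{\rm op}^4\,\|W\|^2\,\|A(u\tilde v^T)\|^{2j-4}\,\|\phi_j\|_{\mathcal H}^2\ \ge\ \frac{(j-2)!}{j(j-1)}\langle M,W\rangle^2. \tag{11}$$

Define

$$\psi_k(t)=\sum_{j=2}^k\frac{(j-2)!}{j(j-1)}\,t^{j-1}.$$

*Theorem 1:* Let $\Pi$ be the orthogonal projection onto the null space of $\mathcal A$. Every estimator that is unbiased to order $k$ at $X$ satisfies

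$$\Sigma_X\succeq P(G^TG)^{-1}P^T+\frac1{\|G\|_{\rm op}^2}\,\psi_k\!\Big(\frac1{\lambda_r^2\|G\|_{\rm op}^2}\Big)\,\Pi. \tag{12}$$

*Proof:* By (6), the contributions of different degrees to $\Sigma_X$ add. The linear part of (10) is $T_1G=P$, so degree one contributes

$$T_1T_1^T\succeq T_1G(G^TG)^{-1}G^TT_1^T=P(G^TG)^{-1}P^T.$$

Given $M$, apply Lemma 1 with $W=\Pi M$ and $\tilde v=v$. Since $\langle M,W\rangle=\|W\|^2$ and $\|A(uv^T)\|\le\|G\|_{\rm op}$, we obtain

$$\|\phi_j\|_{\mathcal H}^2\ge\frac{(j-2)!}{j(j-1)}\,\lambda_r^{2-2j}\,\|G\|_{\rm op}^{-2j}\,\|\Pi M\|^2 .$$

Summing over $j$ proves (12). ∎

*Corollary 1:* An estimator with finite MSE at $X$ that is unbiased on a neighborhood of $X$ in $\mathcal X_r$ exists if and only if $\mathcal A$ is injective.

*Proof:* If $\Pi\ne0$, let $k\to\infty$ in (12) and note that $\psi_k(t)\to\infty$ for every $t>0$. If $\Pi=0$, use least squares. ∎

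In [1, Theorem 4], infinite MSE is established at matrices of rank less than $r$, and the phenomenon is described as confined to a set of measure zero. Corollary 1 shows that for $m<np$ it also occurs at every matrix to which (2) applies. The bound (2) remains attainable under first-order unbiasedness.

### B. The Attainable Bound

Rotate $\mathbb R^m$ so that the range of $G$ consists of the first $d$ coordinates. Write

$$z=\begin{bmatrix}z'\\ z''\end{bmatrix},\qquad G=\begin{bmatrix}G'\\0\end{bmatrix},\qquad H=\begin{bmatrix}H'\\H''\end{bmatrix}.$$

The map $\theta\mapsto G'\theta+H'S(\theta)$ has a local analytic inverse $\Theta(z')$ with $\Theta(0)=0$. Put $Y=S\circ\Theta$. The homogeneous parts satisfy

$$\Theta_1=G^\dagger z,\qquad Y_1=0,\qquad \Theta_j=-(G')^{-1}H'Y_j=-G^\dagger HY_j\quad(j\ge2), \tag{13}$$

and $Y_j$ is determined by $\Theta_1,\dots,\Theta_{j-1}$.

Let $\mathcal H_k$ be the space of polynomials in $z'$ of degree at most $k$. Let $\mathsf M_\phi$ denote multiplication by $\phi$ on $\mathcal H_k$, followed by truncation to degree $k$. These operators commute. Set $h=H''Y$, write $\mathsf M^\beta=\prod_l\mathsf M_{h^{(l)}}^{\beta_l}$, and define

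$$f=\sum_{j=1}^k(P\Theta_j+QY_j),\qquad K=\sum_{\beta\ne0}\frac{\mathsf M^\beta(\mathsf M^\beta)^*}{\beta!}. \tag{14}$$

The second sum is finite because $h$ starts at degree two. The next theorem puts the classical Bhattacharyya bound in a form that isolates the effect $K$ of the redundant measurements.

*Theorem 2:* Every estimator that is unbiased to order $k$ at $X$ satisfies

$$\Sigma_X\succeq B_k:=\Big[\big\langle f^{(a)},(I+K)^{-1}f^{(b)}\big\rangle_{\mathcal H}\Big]_{a,b=1}^N. \tag{15}$$

One such estimator, a polynomial in $y$ of degree at most $k$, attains equality. In particular, $b_k=\operatorname{tr}B_k$.

*Proof:* Substituting $\theta=\Theta(z')$ turns (10) into $F(z',h(z'))=f(z')+O(\|z'\|^{k+1})$. For a scalar series $\phi=\sum_\beta(z'')^\beta\phi_\beta(z')$, let $\mathcal T\phi\in\mathcal H_k$ be the truncation of $\phi(z',h(z'))$. The constraint is then $\mathcal TF^{(a)}=f^{(a)}$ for all $a$.

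Since $\|\phi\|_{\mathcal H}^2=\sum_\beta\beta!\|\phi_\beta\|_{\mathcal H}^2$, the adjoint is

$$\mathcal T^*q=\sum_\beta\frac{(z'')^\beta(\mathsf M^\beta)^*q}{\beta!}.$$

This polynomial has degree at most $k$, and $\mathcal T\mathcal T^*=I+K$. The solutions of the constraint are therefore $F^{(a)}=\mathcal T^*(I+K)^{-1}f^{(a)}+e^{(a)}$ with $e^{(a)}\in\ker\mathcal T$. The kernel is orthogonal to the range of $\mathcal T^*$, so $\Sigma_X$ equals $B_k$ plus the Gram matrix of the $e^{(a)}$. ∎

To estimate $f$, let $Y^\circ$ be the series obtained by evaluating the quadratic part $L\Lambda^{-1}R$ of $S$ at $\Theta$. The proof of the next lemma is in Appendix B.

*Lemma 2:* Suppose that $g\ge\|G^\dagger\|_{\rm op}$ and $\eta\ge\max(\|H'\|_{\rm op},1/g)$, and put $\chi=6\ell g^2\eta$. For all $j\ge1$,

$$[\Theta_j]\le g\chi^{j-1},\qquad [Y_j]\le\frac{\chi^{j-1}}{\eta},\qquad [Y_j-Y_j^\circ]\le\frac{\chi^{j-1}}{g\eta^2}. \tag{16}$$

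*Corollary 2:* With this notation,

$$b_k\le b_1+\Big(dg^2+\frac N{\eta^2}\Big)\sum_{j=2}^kj!\,\chi^{2j-2}. \tag{17}$$

For a fixed problem in which $\mathcal A$ is not injective, $\log b_k=\log k!+O(k)$.

*Proof:* We have $b_k\le\|f\|_{\mathcal H}^2$ and $\|\Theta_1\|_{\mathcal H}^2=b_1$, so (17) follows from (9) and (16). Theorem 1 gives the matching lower bound on the growth. ∎

### C. Matrix Completion

In matrix completion, changing $v$ only on the columns observed in one row can already make that row unidentifiable. This permits a much shorter vector $\tilde v$ in Lemma 1.

*Theorem 3:* Suppose that $\mathcal A$ observes a set $\Omega$ of $m$ distinct entries and that $\Sigma=\sigma^2I$. Let $0<\rho_-\le\rho_+$ be the extreme eigenvalues of $\sigma^2G^TG$. Then

$$(N-m)\,\psi_k\!\Big(\frac{\sigma^2}{\rho_+^2\lambda_r^2}\Big)\le\frac{b_k-b_1}{\sigma^2}\le\Big(N+\frac d{\rho_-}\Big)\sum_{j=2}^kj!\Big(\frac{36\sigma^2\ell^2}{\rho_-^2}\Big)^{j-1}. \tag{18}$$

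*Proof:* The upper bound is (17) with $g=\sigma/\sqrt{\rho_-}$ and $\eta=1/\sigma$.

For the lower bound, fix $(i,l)\notin\Omega$ and take $M=W=e_ie_l^T$. Let $\tilde v$ agree with $v$ on the columns observed in row $i$ and vanish elsewhere. Then $A(e_i(v-\tilde v)^T)=0$. Both $e_iv^T$ and $u\tilde v^T$ lie in the range of $P$, so

$$\|\tilde v\|^2=\sigma^2\|A(e_iv^T)\|^2\le\rho_+,\qquad \|A(u\tilde v^T)\|^2\le\rho_+^2/\sigma^2.$$

Also $\|G\|_{\rm op}^4=\rho_+^2/\sigma^4$. By (11), degrees $2,\dots,k$ contribute at least $\sigma^2\psi_k(\sigma^2/(\rho_+^2\lambda_r^2))$ to the MSE of entry $(i,l)$. Sum over the unobserved entries, and recall that degree one contributes at least $b_1$ in total. ∎

## IV. Exact Asymptotics for Gaussian Sensing

In this section we consider a sequence of problems in which $X$ is deterministic, $\mathcal A$ has independent $\mathcal N(0,1)$ entries, and $\Sigma=\sigma^2I$. With $\tau$ as in (3), we assume

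$$\liminf\frac md>1,\qquad \frac m{np}\to0,\qquad \tau=O(1). \tag{19}$$

Since $d\ge r\max(n,p)$, these conditions imply $r/\min(n,p)\to0$. Bias and MSE are always computed for the realized operator.

### A. The Catalan Law

*Theorem 4:* Under these assumptions, (3) holds for every fixed $k\ge1$.

Dividing $y$ and $X$ by $\sigma$ reduces all proofs in this section to $\sigma=1$. Then $G$ and $H$ are independent standard Gaussian matrices. The rotation in Section III-B can be chosen as a function of $G$, so $G$, $H'$, and $H''$ are independent, and $H'$ and $H''$ are standard Gaussian.

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [16, Theorem II.13]. Hence there is a constant $C_0\ge1$ such that, with probability tending to one,

$$\|G^\dagger\|_{\rm op}\le g:=C_0/\sqrt m,\qquad \|A\|_{\rm op}\le\eta:=3\sqrt N. \tag{20}$$

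On this event Lemma 2 applies, and $\chi\le18C_0^2\sqrt\tau$. The next two lemmas, stated for $\sigma=1$, are proved in Appendices C and D.

*Lemma 3:* Under (19), for each fixed $j$,

$$\|\Theta_j\|_{\mathcal H}^2=(1+o_P(1))\frac d{m-d}\,c_{j-1}\tau^{j-1}\quad(j\ge1),$$

$$\|Y_j\|_{\mathcal H}^2=(1+o_P(1))\,c_{j-1}\tau^{j-1}\quad(j\ge2).$$

*Lemma 4:* Under (19), for each fixed $k$, $\ \sum_a\langle f^{(a)},Kf^{(a)}\rangle_{\mathcal H}=o_P(1)\|f\|_{\mathcal H}^2$.

*Proof of Theorem 4:* Since $K\succeq0$, we have $I-K\preceq(I+K)^{-1}\preceq I$. Theorem 2 and Lemma 4 give $b_k=(1+o_P(1))\|f\|_{\mathcal H}^2$. The ranges of $P$ and $Q$ are orthogonal, so

$$\|f\|_{\mathcal H}^2=\sum_{j=1}^k\big(\|\Theta_j\|_{\mathcal H}^2+\|Y_j\|_{\mathcal H}^2\big).$$

Lemma 3 and the identity $1+d/(m-d)=m/(m-d)$ yield (3). ∎

In particular, under (19) and for fixed $k\ge2$, the CRB is asymptotically attainable if and only if $\tau=o(d/m)$.

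### B. A Sharp Threshold for Nearly Unbiased Estimators

We now replace the derivative conditions by a bound on the size of the bias. Fix $a>0$. For $q>0$, let $\mathrm{MSE}^{(q)}$ be the infimum of the scalar MSE at $X$ over all estimators satisfying

$$\|\mathbb E_Z\hat X-Z\|\le\lambda_rN^{-q}\quad\text{for all }Z\in\mathcal X_r\text{ with }\|Z-X\|\le\lambda_rN^{-a}.$$

*Theorem 5:* In the setting of Theorem 4, suppose that $d/m\to\kappa\in[0,1)$ and $\tau\to\tau_0\in(0,\infty)$. Put

$$\mathcal E=\begin{cases}\dfrac{2}{(1-\kappa)(1+\sqrt{1-4\tau_0})}-1,&\tau_0\le1/4,\\[2mm] \infty,&\tau_0>1/4.\end{cases} \tag{21}$$

Then the following hold.

1. For each $k$, $b_k/\sigma^2$ converges in probability to a constant $\mathcal E_k$, and $\mathcal E_k\uparrow\mathcal E$.
2. For every real $t<\mathcal E$, there is a fixed $q$ such that $\mathbb P\{\mathrm{MSE}^{(q)}\ge t\sigma^2\}\to1$.
3. For every real $t>\mathcal E$ and every fixed $q$, $\mathbb P\{\mathrm{MSE}^{(q)}\le t\sigma^2\}\to1$.

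The proof is in Appendix E. The transition is discontinuous. At $\tau_0=1/4$ the limit is $(1+\kappa)/(1-\kappa)$, compared with $\kappa/(1-\kappa)$ for the CRB, and beyond that point it is infinite. If all singular values equal $\lambda$, the threshold is

$$\frac{\lambda^2}{\sigma^2}=\frac{4r\,np}{(m-d)^2}.$$

The dimensions must grow before $k$ does, since Corollary 2 shows that $b_k\to\infty$ for each fixed problem.

### C. Comparison With Matrix Completion

Suppose that each entry is observed independently with probability $\rho\to0$, in white noise of variance $\sigma^2$. Let $r$ be bounded, let the squared row norms of $U_0$ and $V_0$ be $O(1/n)$ and $O(1/p)$, and assume $\rho\min(n,p)/\log N\to\infty$. Under these conditions, [2, Theorem 4.1] gives $\rho_\pm=(1+o_P(1))\rho$. If $\sigma^2\ell^2/\rho^2\to\tau_0>0$, then Theorem 3 and $\ell^2\le r/\lambda_r^2$ give

$$\frac{b_k}{N\sigma^2}\ge\psi_k(\tau_0/r)-o_P(1).$$

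The quantity $\psi_k(\tau_0/r)$ is unbounded in $k$ for every $\tau_0>0$.

A Gaussian operator with $\lceil\rho N\rceil$ measurements and noise variance $N\sigma^2$ has the same asymptotic CRB, namely $d\sigma^2/\rho$, and the same $\tau_0$. For that operator, the limits of $b_k/(N\sigma^2)$ are at most one whenever $\tau_0\le1/4$. The higher-order bounds thus separate two designs that the CRB ranks equally.

## V. Numerical Evaluation

Table I evaluates the limiting ratio $b_k/b_1$ given by (3) for $m=2d$. The entries are computed from the formula and are not simulations.

**TABLE I: Limiting Ratio of the Least MSE to the CRB**

| $\tau_0$ | $k=2$ | $k=3$ | $k=5$ | $k\to\infty$ |
|---|---|---|---|---|
| 0.10 | 1.200 | 1.240 | 1.253 | 1.254 |
| 0.25 | 1.500 | 1.750 | 2.016 | 3 |
| 0.50 | 2 | 3 | 6 | $\infty$ |

## VI. Conclusion

We extended the constrained CRB for low-rank matrix reconstruction to attainable bounds of every order, and showed that they diverge factorially for each non-injective operator with a finite CRB. For Gaussian sensing under (19), we computed every fixed order asymptotically and located the threshold for nearly unbiased estimation. These results constrain the bias, so they do not locate the threshold of biased procedures such as maximum likelihood. Exact constants for matrix completion, and for Gaussian sensing with $m/d\to1$ or with $m$ proportional to $np$, are not determined here.

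## Appendix A: Proof of Lemma 1

*Proof:* Write $\lambda=\lambda_r$. For $a$ in the column space of $W$ and $b\in\mathbb R^p$, consider

$$Z=X-\lambda uv^T+\lambda(u+s_1a)(v-t\tilde v+s_2b)^T\in\mathcal X_r.$$

With $\xi=\lambda A(u\tilde v^T)$, the assumption on $\tilde v$ gives

$$A(Z-X)=-t\xi+\lambda s_1(1-t)A(av^T)+\lambda s_2A(ub^T)+\lambda s_1s_2A(ab^T).$$

The function $\phi(A(Z-X))-\langle M,Z-X\rangle$ is entire in $(t,s_1,s_2)$, and its Taylor coefficients of total degree at most $k$ vanish. Differentiating in $s_1$ and $s_2$ at zero yields

$$\lambda^2(1-t)A(av^T)^T\nabla^2\phi(-t\xi)A(ub^T)+\lambda\nabla\phi(-t\xi)^TA(ab^T)=\lambda\langle M,ab^T\rangle+O(t^{k-1}).$$

Sum this identity over a singular value decomposition $W=\sum_ia_ib_i^T$. The gradient terms cancel because $AW=0$. We obtain

$$\langle\nabla^2\phi(-t\xi),J\rangle=\frac{\langle M,W\rangle}{\lambda(1-t)}+O(t^{k-1}),\qquad J=A_vWA_u^T,$$

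where $A_va=A(av^T)$ and $A_ub=A(ub^T)$. The matrices $av^T$ and $ub^T$ lie in the range of $P$, so $\|J\|\le\|G\|_{\rm op}^2\|W\|$.

Write $\phi_j(z)=\langle T,z^{\otimes j}\rangle$ with $T$ symmetric. Comparing coefficients of $t^{j-2}$ gives

$$\frac{|\langle M,W\rangle|}\lambda=j(j-1)\,\big|\langle T,J\otimes\xi^{\otimes(j-2)}\rangle\big|\le j(j-1)\,\|T\|\,\|J\|\,\|\xi\|^{j-2}.$$

Squaring and using $\|\phi_j\|_{\mathcal H}^2=j!\|T\|^2$ proves (11). ∎

## Appendix B: Proof of Lemma 2

*Proof:* Define $s_1=1$ and

$$s_j=\sum_{q\ge2}\ \sum_{i_1+\dots+i_q=j}s_{i_1}\cdots s_{i_q}\qquad(j\ge2),$$

where the indices are positive. Since $\frac16+\sum_{q\ge2}4^{-q}=\frac14$, induction on $J$ gives $\sum_{j\le J}s_j6^{-j}\le\frac14$. Removing the term $j=1$ shows that $s_j\le6^{j-1}$ for all $j$.

The degree-$q$ term of $S$ is $\pm L\Lambda^{-1}E\cdots E\Lambda^{-1}R$. As a linear map on the tensor product of its $q$ arguments, it contracts $q-1$ disjoint pairs of indices against $\Lambda^{-1}$. Its operator norm is therefore $\ell^{q-1}$.

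Put $\omega=\ell g^2\eta$. We prove $[\Theta_j]\le gs_j\omega^{j-1}$ by induction, the case $j=1$ being (13). The term of $Y_j$ formed from $\Theta_{i_1},\dots,\Theta_{i_q}$ has $[\,\cdot\,]$-norm at most

$$\ell^{q-1}g^q\omega^{j-q}\,s_{i_1}\cdots s_{i_q}=\frac{\omega^{j-1}}{\eta}\,(g\eta)^{2-q}\,s_{i_1}\cdots s_{i_q}.$$

Because $g\eta\ge1$, summation gives $[Y_j]\le s_j\omega^{j-1}/\eta$. By (13), $[\Theta_j]\le g\eta[Y_j]$, which closes the induction. The series $Y-Y^\circ$ contains only terms with $q\ge3$, and these carry a further factor of at most $1/(g\eta)$. ∎

## Appendix C: Proof of Lemma 3

*Proof:* Fix $k\ge j$. Let $\zeta=(\gamma_1+\mathrm i\gamma_2)/\sqrt2$, where $\gamma_1,\gamma_2$ are independent standard Gaussian vectors in $\mathbb R^m$, independent of $A$. We use the unrotated form of (13). In this proof, $\Theta_j$, $Y_j$, and $Y_j^\circ$ denote values at $\zeta$, and inner products are Hermitian.

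*1) Conditioning.* For $j=2,\dots,k$ in turn, apply Gram–Schmidt to the real and imaginary parts of $Y_j$, completing by a fixed rule in degenerate cases. This produces real orthonormal vectors $e_3,\dots,e_{2j}$ whose complex span contains $Y_2,\dots,Y_j$. Put $\gamma_a=-He_a$ for $a\ge3$.

By (13), each $e_a$ is determined by $G,\gamma_1,\dots,\gamma_{a-1}$. Given these variables, $H$ is still standard Gaussian on the orthogonal complement of the earlier $e$'s. Hence $\Gamma=[\gamma_1\ \cdots\ \gamma_{2k}]$ is a standard Gaussian matrix independent of $G$. Moreover,

$$\Theta_j=G^\dagger\Gamma\alpha_j.$$

Here $\alpha_1=(1,\mathrm i,0,\dots,0)^T/\sqrt2$, and for $j\ge2$ the vector $\alpha_j$ consists of two zeros followed by the coordinates of $Y_j$. Thus

$$\langle\alpha_1,\alpha_j\rangle=\delta_{1j},\qquad\langle\alpha_i,\alpha_j\rangle=\langle Y_i,Y_j\rangle\quad(i,j\ge2). \tag{22}$$

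*2) Gaussian representation.* Let $D=G^\dagger\Gamma$. For a fixed real unit vector $x$, $\|Dx\|^2$ has the law of $\xi^T(G^TG)^{-1}\xi$ with $\xi\sim\mathcal N(0,I_d)$ independent of $G$. This is a ratio of independent chi-square variables with $d$ and $m-d+1$ degrees of freedom [17, Theorem 3.2.12]. Polarization gives

$$D^TD=\frac d{m-d}\,(I+o_P(1)). \tag{23}$$

The law of $D$ is invariant under left multiplication by orthogonal matrices, so $O=D(D^TD)^{-1/2}$ is a uniformly distributed orthonormal frame. Let $\mathcal W$ be an independent $2k\times2k$ standard Wishart matrix with $d$ degrees of freedom. Then $\tilde\Gamma=O\mathcal W^{1/2}$ is standard Gaussian, and $\mathcal W=d(I+o_P(1))$. Consequently,

$$\Theta_j=(m-d)^{-1/2}\,\tilde\Gamma\tilde\alpha_j,\qquad\tilde\alpha_j=(I+o_P(1))\alpha_j.$$

Write the columns of $\tilde\Gamma$ as $(E_a,L_a,R_a)$. Since $r=o(\min(n,p))$, the singular value estimate preceding (20) gives, in operator norm,

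$$L_a^TL_b=n(\delta_{ab}I+o_P(1)),\qquad R_aR_b^T=p(\delta_{ab}I+o_P(1)).$$

Using $|\operatorname{tr}(\Lambda^{-1}M\Lambda^{-1}M')|\le\ell^2\|M\|_{\rm op}\|M'\|_{\rm op}$, we obtain

$$\langle L_a\Lambda^{-1}R_b,\ L_{a'}\Lambda^{-1}R_{b'}\rangle=N\ell^2(\delta_{aa'}\delta_{bb'}+o_P(1)).$$

Therefore the map $\mathcal J(M)=(m-d)^{-1}\sum_{a,b}M_{ab}L_a\Lambda^{-1}R_b$ on $\mathbb C^{2k\times2k}$ satisfies

$$\mathcal J^*\mathcal J=\tau(I+o_P(1)),\qquad Y_j^\circ=\mathcal J\Big(\sum_{s=1}^{j-1}\tilde\alpha_s\tilde\alpha_{j-s}^T\Big). \tag{24}$$

The first relation holds in operator norm, so it applies even though the $\tilde\alpha_s$ depend on $\tilde\Gamma$.

*3) The Catalan recursion.* On the event (20), relations (7), (9), and (16) give

$$\mathbb E_\zeta\|Y_j-Y_j^\circ\|^2\le\frac{j!\,N\chi^{2j-2}}{g^2\eta^4}=O\Big(\frac mN\,\tau^{j-1}\Big). \tag{25}$$

We claim that

$$\langle\alpha_i,\alpha_j\rangle=\tau^{(i+j-2)/2}\big(c_{j-1}\delta_{ij}+o_P(1)\big). \tag{26}$$

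By (22), this holds when either index is one. For $i,j\ge2$, use induction on $\max(i,j)$. The induction hypothesis, together with (22), (24), (25), and Markov's inequality, gives

$$\langle\alpha_i,\alpha_j\rangle=\tau\sum_{s=1}^{i-1}\sum_{t=1}^{j-1}\langle\alpha_s,\alpha_t\rangle\langle\alpha_{i-s},\alpha_{j-t}\rangle+o_P(\tau^{(i+j-2)/2}).$$

Only terms with $s=t$ and $i=j$ contribute at leading order. The recursion $c_{j-1}=\sum_{s=1}^{j-1}c_{s-1}c_{j-s-1}$ proves (26). By (22) and (23), the formulas of the lemma hold for the random values $\|\Theta_j\|^2$ and $\|Y_j\|^2$.

*4) Averaging over $\zeta$.* Let $\Xi$ be either of these values divided by its claimed equivalent, so that $\Xi\to1$ in probability. Given $A$, it is a nonnegative polynomial of degree $2j$ in Gaussian variables. The $L^1$ and $L^2$ norms of such polynomials are equivalent with constants depending only on the degree [18, Chapter 5]. Hence $(\mathbb E_\zeta\Xi^2)^{1/2}\le C_j\mathbb E_\zeta\Xi$.

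For $\delta>0$, let $\pi=\mathbb P_\zeta\{|\Xi-1|>\delta\}$, which tends to zero in probability. The Cauchy–Schwarz inequality gives

$$|\mathbb E_\zeta\Xi-1|\le\delta+\pi+C_j\sqrt\pi\;\mathbb E_\zeta\Xi .$$

Thus $\mathbb E_\zeta\Xi\to1$ in probability, and (7) completes the proof. ∎

## Appendix D: Proof of Lemma 4

*Proof:* For a vector-valued series $q$ without constant term, define the positive map $\Psi_q(D)=\sum_l\mathsf M_{q^{(l)}}D\,\mathsf M_{q^{(l)}}^*$ on operators on $\mathcal H_k$. We first show that

$$\|\Psi_q(I)\|_{\rm op}\le k!\Big(\sum_{j\le k}[q_j]\Big)^2. \tag{27}$$

The left side is the squared norm of the map $\phi\mapsto\sum_l\mathsf M_{q^{(l)}}\phi^{(l)}$. Suppose that $q$ and $\phi$ are homogeneous of degrees $j$ and $i$, with coefficient tensors $T_q$ and $T_\phi$. The image vanishes if $i+j>k$. Otherwise it is represented by $T_q^TT_\phi$, so its squared norm is at most

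$$(i+j)!\,\|T_q^TT_\phi\|^2\le k!\,[q]^2\,\|\phi\|_{\mathcal H}^2.$$

Different degrees $i$ have orthogonal images, so this bound holds for every $\phi$. The triangle inequality over $j$ gives (27).

The multinomial theorem gives $K=\sum_{s\ge1}\Psi_h^s(I)/s!$. Positivity implies $\Psi_h^s(I)\preceq\|\Psi_h(I)\|_{\rm op}^{s-1}\Psi_h(I)$. On the event (20), we have $[h_j]\le\eta[Y_j]\le\chi^{j-1}=O(1)$. By (27), it follows that $K\preceq C\,\Psi_h(I)$ for a constant $C$.

Now condition on $G$ and $H'$, which determine $f$ and $Y$. Since $h=H''Y$ and $H''$ is an independent standard Gaussian matrix,

$$\mathbb E\{\Psi_h(I)\mid G,H'\}=(m-d)\,\Psi_Y(I).$$

If $\|G^\dagger\|_{\rm op}\le g$ and $\|H'\|_{\rm op}\le\eta$, then (16) and (27) bound the operator norm of the right side by $O(m/N)=o(1)$. Markov's inequality gives $\sum_a\langle f^{(a)},\Psi_h(I)f^{(a)}\rangle_{\mathcal H}=o_P(1)\|f\|_{\mathcal H}^2$, and the lemma follows. ∎

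## Appendix E: Proof of Theorem 5

*Proof:* Take $\sigma=1$, work on the event (20), and let $N$ be large. Constants $C$ do not depend on the dimensions or on the estimator.

*1)* Theorem 4 gives $\mathcal E_k=(1-\kappa)^{-1}\sum_{j=0}^{k-1}c_j\tau_0^j-1$. The Catalan series sums to $2/(1+\sqrt{1-4\tau_0})$ for $\tau_0\le1/4$ and diverges otherwise.

*2)* Choose $k$ with $\mathcal E_k>t$, and then $q>k(k+1)(a+3/2)$. Suppose that an estimator meets the bias constraint and has MSE at most $t$. We show that a negligible correction makes it unbiased to order $k$.

The relations $1/\ell\le\lambda_r\le\sqrt r/\ell$, $\ell^2=\tau(m-d)^2/N$, and $r\sqrt N\le m=o(N)$ give $N^{-1/2}\le\lambda_r\le C$. Put $\delta=N^{-a-1}$. For complex $\theta$ with $\|\theta\|\le\delta$, (5) and (20) give

$$\|\Delta(\theta)\|\le2\delta\le\lambda_rN^{-a},\qquad\|A\Delta(\theta)\|\le1.$$

By (8), the bias $\varphi(\theta)=F(A\Delta(\theta))-\Delta(\theta)$ is holomorphic and bounded by $C$ on this ball. At real points it is bounded by $CN^{-q}$.

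Let $\epsilon=N^{-q/(k+1)}$, and let $\theta$ be a real unit vector. By Cauchy's estimates, the Taylor coefficients of $s\mapsto\varphi(s\delta\theta)$ are bounded by $C$. Its degree-$k$ Taylor polynomial is therefore bounded by $C\epsilon^{k+1}$ on $[-\epsilon,\epsilon]$. Interpolation at $k+1$ equally spaced points gives $(\epsilon\delta)^j\|\varphi_j(\theta)\|\le C\epsilon^{k+1}$. Hence

$$\|\varphi_j(\theta)\|\le C\epsilon\delta^{-k},\qquad0\le j\le k.$$

By polarization, the same bound, with a new constant, holds for each of the $d^j\le N^k$ columns of the coefficient tensor of $\varphi_j$.

Let $\tilde F$ be the degree-$k$ truncation of $\varphi\circ\Theta$. Since $[\Theta_i]\le C$ for $i\le k$,

$$\|\tilde F\|_{\mathcal H}\le CN^{k/2}\epsilon\delta^{-k}=CN^{k(a+3/2)-q/(k+1)}\to0.$$

The series $F-\tilde F$ satisfies (10), because $\Theta$ inverts the first $d$ coordinates of $A\Delta$. Thus $\sqrt{b_k}\le\sqrt t+o(1)$. Since $b_k\to\mathcal E_k>t$ in probability, the probability that such an estimator exists tends to zero.

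*3)* Choose $k$ with $a(k+1)>q$, and use the estimator with mean function $f$ in (14). By Lemma 3, its MSE converges in probability to $\mathcal E_k<t$. It remains to bound its bias.

Gordon's inequality [19] states that $\mathbb E\sup_{M\in\mathcal S}\|HM\|\le\sqrt m+\mathbb E\sup_{M\in\mathcal S}\langle\xi,M\rangle$ for a set $\mathcal S$ of unit vectors and a standard Gaussian $\xi$. For real matrices of rank at most $4r$, the last term is at most $\sqrt{4r}(\sqrt n+\sqrt p)\le4\sqrt m$. The supremum is $1$-Lipschitz in $H$, so it is at most $6\sqrt m$ with probability tending to one. Splitting into real and imaginary parts, we get $\|G^\dagger HM\|\le C\|M\|$ for every complex $M$ of rank at most $2r$.

Let $0<c\le1/4$. On the complex ball $\|\theta\|\le2c\lambda_r$, the map $S$ is $12c$-Lipschitz, and its differences have rank at most $2r$. Fix $c$ small enough. Then, for $\|x\|\le c\lambda_r$, the map

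$$\theta\mapsto x-G^\dagger HS(\theta)$$

is a $\frac12$-contraction of this ball. Its fixed point is holomorphic in $x$ and equals $\Theta$, regarded as a function of $x=G^\dagger z$. Moreover, $\|\Delta\circ\Theta\|\le\lambda_r$ for $\|x\|\le c\lambda_r$.

Let $Z=X+\Delta(\theta)$ satisfy $\|Z-X\|\le\lambda_rN^{-a}$. Then $x=G^\dagger A(Z-X)=\theta+G^\dagger HS(\theta)$ has norm at most $2\lambda_rN^{-a}$, and $\theta$ is the corresponding fixed point. Up to sign, the bias at $Z$ is the Taylor remainder of $\Delta\circ\Theta$ after degree $k$. By Cauchy's estimates, its norm is at most

$$\lambda_r\sum_{j>k}(2N^{-a}/c)^j\le\lambda_rN^{-q}$$

for large $N$. ∎
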